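\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\mult}{\operatorname{mult}}
\newcommand{\df}[1]{\textbf{\emph{#1}}}

\title{Which Data Are Pathological? A Dichotomy for\\ Differentially Private Medians and Interior Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the distributional assumptions that allow an interior point of real-valued data to be found with differential privacy, among all assumptions that are semialgebraic and invariant under changes of origin and unit. One concentration parameter decides the question. If it is positive, a single algorithm, which is not told the assumption, succeeds with $\tilde O(\log(1/\delta)/\eps)$ samples. If it is zero, no $(\eps,\delta)$-private algorithm that tolerates arbitrarily small perturbations of the distribution succeeds with probability above $n\delta$. The same criterion governs approximate medians. We also show that the same algorithm has bounded sample complexity on every parametric model with a closed-form density, uniformly over all values of the parameters.
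\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} requires that the output of an estimator depend very little on any one person's data. On the real line, this rules out one of the simplest tasks in statistics. In the \emph{interior point problem} we receive samples from a distribution $P$ over $\R$ and must return a point in the convex hull of its support. Bun, Nissim, Stemmer, and Vadhan~\cite{BNSV15} proved that no private algorithm does this for every $P$, however many samples it takes. An approximate median is an interior point, so medians are ruled out too.

One response is to restrict the data to a finite domain, at a cost that grows with the iterated logarithm of its size~\cite{BNS13,BNSV15,ALMM19,KLMNS20,CLNSS23}. The other is to assume something about $P$: that it is Gaussian~\cite{KV18}, that it has enough density near the median~\cite{DL09,TVZ20}, or that its density is bounded~\cite{HRS20}. Aliakbarpour, Silver, Steinke, and Ullman~\cite{ASSU23} showed that it is enough to assume \emph{$C$-bounded normalized variance},
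\[
\E|X-\mu|^2\le C\,(\E|X-\mu|)^2,\qquad\text{where }\mu=\E X.
\]
Their assumption is \emph{scale-free}: it gives the analyst no information about the origin or the unit of measurement. It supports the view that the impossibility result concerns only pathological data. But all of these conditions are merely sufficient, and they leave open which data are pathological.

We answer this question for all scale-free assumptions that are \emph{algebraic}, meaning that the constraints they impose on finitely many quantiles can be written with polynomial inequalities. This covers every location-scale family and every scale-free system of polynomial inequalities in finitely many moments, including bounded normalized variance. The answer is given by the quantity
\[
\gamma_2(P)=\inf_{b,c\in\R}\ \sup_t\ \Pr_{X\gets P}\Big[\,t\le \ln\big(1+\big|\ln|X-c|-b\big|\big)\le t+1\,\Big].
\]
For a family $\F$ of distributions, write $\gamma_2(\F)=\inf_{P\in\F}\gamma_2(P)$.

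\begin{thm}[Informal]\label{thm:intro1}
There is a polynomial-time $(\eps,\delta)$-differentially private algorithm, whose only inputs are the data, $\eps$ and $\delta$, such that for every scale-free algebraic family $\F$:
\begin{enumerate}
\item If $\gamma_2(\F)>0$, the algorithm finds an interior point of every distribution in or near $\F$ from $\tilde O\big(\log(1/\delta)/(\eps\gamma_2(\F))\big)$ samples.
\item If $\gamma_2(\F)=0$, then on every Kolmogorov neighborhood of $\F$, every $(\eps,\delta)$-differentially private algorithm with $n$ samples has worst-case success probability at most $n\delta$.
\end{enumerate}
If $\F$ is specified by polynomial inequalities in finitely many quantiles, the lower bound holds on $\F$ itself, and it is decidable which case occurs.
\end{thm}

The bound $n\delta$ is exact, because publishing a random sample with probability $n\delta\le1$ is $(0,\delta)$-private. So whenever an assumption of this kind allows anything better than publishing a record, one fixed algorithm already works. When the assumption is placed on the middle slice of the distribution, as in~\cite{ASSU23}, the same criterion characterizes approximate medians (Theorem~\ref{thm:median}).

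Both logarithms in $\gamma_2$ are needed. Bounded normalized variance implies concentration after one logarithm, and some tractable algebraic families have concentration only after two. Theorem~\ref{thm:intro1} says that an algebraic assumption never requires a third. Other families may require more, and our algorithm adapts to any fixed number. This gives our second result.

\begin{thm}[Informal]\label{thm:intro2}
Let $\F$ be a family of densities given by a formula in $+,-,\times,\div,\exp,\ln$ with unrestricted real parameters. Without being told $\F$, the same algorithm, run on the middle of the sample, finds an $\alpha$-approximate median of every $P\in\F$ from $\tilde O_{\F}\big(1/\alpha^2+\log(1/\delta)/(\eps\alpha)\big)$ samples.
\end{thm}

The constant depends on the formula and not on the values of its parameters. The theorem covers the lognormal, gamma, beta, Weibull, Pareto and Student families, and mixtures of any fixed number of them with arbitrary weights. Normalized variance is unbounded or undefined on each of these families.

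Three other general results are close to ours. Dong and Yi~\cite{DY23} give estimators that need no model, but their sample bounds grow with the magnitudes of the unknown location and scale. Afzali et al.~\cite{AAB26} show that every class learnable in total variation is privately learnable. Their algorithm needs a learner for the class, and classes defined by moment conditions generally have none. Blanchard, Shetty, and Rakhlin~\cite{BSR26} study when all VC classes are privately learnable under a family of marginals. Their condition is domination by one fixed probability measure, which no scale-free family satisfies.

\subsection{Technical Overview}

Given a dataset, record how many points fit in an interval of length $e^t$, for each integer $t$. The increments of this function form a new dataset of \emph{scales}. An interior point of the scales gives a bin width at which some bin holds many data points but not all of them, and an endpoint of that bin is an interior point of the data. We pass to scales repeatedly, and use a private histogram to detect a level at which some value is frequent. Choosing a scale and then a bin is the approach of~\cite{DL09,KV18,ASSU23}, and recursing on scales is the approach of the finite-domain algorithms~\cite{BNS13,BNSV15,KLMNS20}. On $\R$ the recursion need not stop. We show that if it runs for $D$ levels without meeting a frequent value, then the data remain spread out after $D$ rounds of centering and taking logarithms.

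The lower bound shows that a failure after two levels is shared by all algorithms. No single distribution is hard, so we must turn one distribution with small $\gamma_2$ into a large family that obeys the same assumption. From such a distribution we extract a sequence of points in which each term exceeds a large power of the previous one. Polynomial inequalities cannot tell such sequences apart, as observed by Bukh and Matou\v{s}ek~\cite{BM14} in their work on semialgebraic Ramsey theory, where a double exponential arises for a related reason. We may therefore respace these points freely on the doubly logarithmic axis. We hide the origin and the unit by choosing them at random, in a continuous version of the reduction of~\cite{BNSV15}. A successful algorithm must then reveal a position on the doubly logarithmic axis. The Ramsey argument of Alon, Livni, Malliaris, and Moran~\cite{ALMM19} shows that it can do so only by exposing a sample.

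For closed-form models, suppose that the recursion runs for $D$ levels. We show that the first $D$ derivatives of the quantile function then satisfy no polynomial relation of bounded degree. A density with $s$ exponentials and logarithms forces such a relation once $D=s+2$.

\section{Preliminaries}

We write $\x\gets P^n$ for a dataset of $n$ independent samples, and $Q_P$ for the quantile function of $P$. The \df{Kolmogorov distance} between two distributions is the supremum distance between their CDFs. The family $\F^\eta$ consists of all distributions within distance $\eta$ of a member of $\F$. A single point counts as an interval. Running time counts operations on reals, including $\exp$, $\ln$ and rounding.

\subsection{Background}

Two datasets of the same size are \df{neighbors} if they differ in one point. An algorithm $M$ is \df{$(\eps,\delta)$-differentially private} if $\Pr[M(\x)\in E]\le e^\eps\Pr[M(\x')\in E]+\delta$ for all neighbors $\x,\x'$ and events $E$. Privacy parameters add under adaptive composition. Our upper bounds assume $\eps,\delta,\beta\in(0,1]$, and our lower bounds hold for all $\eps,\delta\ge0$.

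We use a variant of the choosing mechanism of~\cite{BNS13}, proved in the appendix.

\begin{lem}[Selection]\label{lem:select}
Let $s(\x,y)\ge0$ be a score that changes by at most $\Delta$ between neighbors. Suppose that for each $\x$, at most $V$ outcomes $y$ have positive score. There is an $(\eps,\delta)$-differentially private mechanism that, for every $\beta$, with probability at least $1-\beta$ returns an outcome whose score is within $\frac{2\Delta}{\eps}\ln\frac{7V}{\beta\delta}$ of the maximum. It may return $\bot$, which has score $0$.
\end{lem}

A set is \df{semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities. By the Tarski--Seidenberg theorem~\cite{Tar51}, projections of such sets are semialgebraic, and their descriptions can be computed when the coefficients are rational. A sequence is \df{$K$-growing} if $y_1\ge K$ and $y_{i+1}\ge y_i^K$ for all $i$.

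\begin{lem}[{\cite[Observation 2.2]{BM14}}]\label{lem:growing}
For every semialgebraic $B\subseteq\R^m$ and all sufficiently large $K$, the set $B$ contains either every $K$-growing sequence of length $m$ or none.
\end{lem}

A suitable $K$ can be read off from the description of $B$. Indeed, if all degrees are at most $d$ and $K\ge2md$, then on a $K$-growing sequence the lexicographically leading monomial of each polynomial (comparing powers of $y_m$ first) exceeds each of its other monomials by a factor of at least $\sqrt K$.

\subsection{Problem Definitions}

\paragraph{Interior points and medians.} For a multiset $\x$, let $\dep_\x(y)=\min(\#\{i:x_i\le y\},\#\{i:x_i\ge y\})$, and let $\dep_\x(\bot)=0$. A point of positive depth is an \df{interior point of $\x$}. A point in the convex hull of the support of $P$ is an \df{interior point of $P$}. Our algorithm finds the former, and our lower bound applies even to the latter. We call $y$ an \df{$\alpha$-approximate median} if $\Pr[X\le y]$ and $\Pr[X\ge y]$ both exceed $\frac12-\alpha$.

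\begin{defn}
A family $\F$ is \df{pathological} if for all $n,\eps,\delta$ and every $(\eps,\delta)$-differentially private $M$,
\[
\inf_{P\in\F}\ \Pr_{\x\gets P^n}[M(\x)\text{ is an interior point of }P]\le n\delta.
\]
\end{defn}

\paragraph{Assumptions.} A family of distributions, or a set of vectors, is \df{scale-free} if it is closed under the maps $x\mapsto ax+b$ with $a>0$, applied to all coordinates. For $k\ge2$, a \df{$k$-quantile vector} of $P$ is a vector $q\in\R^{k-1}$ with $\Pr[X<q_i]\le i/k\le\Pr[X\le q_i]$ for all $i$. Its \df{cells} are the open intervals $(q_{i-1},q_i)$ for $i\in[k]$, where $q_0=-\infty$ and $q_k=\infty$.

\begin{defn}
A family $\F$ is \df{algebraic} if, for every $k$, the set $A_k(\F)$ of $k$-quantile vectors of its members is semialgebraic. For $A\subseteq\R^{k-1}$, the \df{quantile assumption} $\F_A$ is the family of all distributions that have a $k$-quantile vector in $A$.
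\end{defn}

The quantile vectors of one distribution form a product of intervals, so every location-scale family is algebraic. So is every family defined by a semialgebraic condition on finitely many moments $\E X^j$ and $\E|X-\mu|^j$ of positive integer order. To see this, fix $P$ and $q$. Richter's theorem~\cite{Ric57} says that the expectations of any $m$ integrable functions can be matched by a distribution with at most $m+1$ atoms. Apply it to these moments, the mean, and the events $X<q_i$ and $X\le q_i$. It exhibits $A_k(\F)$ as the projection of a semialgebraic set of vectors $q$, atoms and weights.

\paragraph{Concentration.} Given \df{centers} $c_1,\dots,c_D\in\R$, define
\[
\varphi_1(x)=\ln|x-c_1|,\qquad \varphi_{j+1}(x)=\ln\big(1+|\varphi_j(x)-c_{j+1}|\big),
\]
with values in $[-\infty,\infty]$. A \df{window} is an interval $[t,t+1]$ or one of the sets $\{-\infty\}$, $\{\infty\}$.

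\begin{defn}
For $D\ge1$, let $\gamma_D(P)=\inf_{c_1,\dots,c_D}\sup_W\Pr_{X\gets P}[\varphi_D(X)\in W]$, where $W$ ranges over windows. Let $\gamma_D(\F)=\inf_{P\in\F}\gamma_D(P)$. For a dataset, $\gamma_D(\x)$ refers to the empirical distribution.
\end{defn}

Since $\varphi_{j+1}$ is a $1$-Lipschitz function of $\varphi_j$, we have $\gamma_1\le\gamma_2\le\cdots$. The preimage of a window under $\varphi_D$ is a union of at most $2^D$ intervals. Hence distributions $P,P'$ within Kolmogorov distance $\eta$ satisfy
\begin{equation}\label{eq:lip}
|\gamma_D(P)-\gamma_D(P')|\le2^{D+1}\eta.
\end{equation}
The next lemma, proved in the appendix, places the assumption of~\cite{ASSU23} at the first level.

\begin{lem}\label{lem:bnv}
If $P$ has $C$-bounded normalized variance, then $\gamma_1(P)\ge1/(40C)$.
\end{lem}

\section{Interior Point Algorithm}

For a finite multiset $\x$ of reals, let $\mult(\x)$ be its largest multiplicity. Let $N_\x(t)$ be the largest number of its points in a closed interval of length $e^t$, so that $N_\x(-\infty)=\mult(\x)$ and $N_\x(\infty)=|\x|$. The \df{dataset of scales} $\Lambda\x$ is the multiset in which each integer $t$ has multiplicity $N_\x(t)-N_\x(t-1)$. It has at most $|\x|$ points. It can be computed in $O(|\x|^2)$ time by finding the shortest interval that holds $i$ points, for each $i$.

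\begin{thm}\label{thm:alg}
Algorithm~1 is $(\eps,\delta)$-differentially private. There are absolute constants $C_0,C_1$ such that, for every $D\ge1$, it returns an interior point of a dataset $\x$ of size $n$ with probability at least $1-\beta$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\x$ is fixed and $n\,\gamma_D(\x)\ge C_0^D\,\eps^{-1}\ln\frac{2n}{\beta\delta}$.
\item[(b)] $\x\gets P^n$, where $\gamma_D(P)\ge\gamma>0$ and $n\ge\frac{C_1^D}{\eps\gamma}\ln\frac{2}{\eps\gamma\beta\delta}$.
\end{enumerate}
\end{thm}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1:} \texttt{interior-point}$(\x;\eps,\delta)$

\smallskip
Set $J=\lceil\log_2n\rceil$, $y_{J+1}=\bot$, and $\x^{(j)}=\Lambda^j\x$ for $0\le j\le J$.

For $j=J,J-1,\dots,0$, do the following. Each selection uses Lemma~\ref{lem:select} with $\Delta=2^j$, $V=3n$ and privacy parameters $\eps/(6\cdot2^j)$ and $\delta/(6\cdot2^j)$.
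\begin{enumerate}
\item Select a real number, scored by its multiplicity in $\x^{(j)}$.
\item If $y_{j+1}\ne\bot$, set $w=\exp(y_{j+1}-1)$. Select a bin $[\ell w,(\ell+1)w)$ with $\ell\in\Z$, scored by the number of points of $\x^{(j)}$ in it.
\item Select $y_j$, scored by $\dep_{\x^{(j)}}$, from the number returned in Step 1 and the endpoints of the bin returned in Step 2. If there are no candidates, set $y_j=\bot$.
\end{enumerate}
Return $y_0$.
\end{minipage}}
\end{center}

\begin{proof}[Proof (Theorem~\ref{thm:alg})]
Suppose that the counts of two multisets differ by at most $\Delta$ on every interval. Then their functions $N$ differ by at most $\Delta$, including at $\pm\infty$. Every interval count of $\Lambda\x$ is a difference of two values of $N_\x$. By induction, interval counts of $\x^{(j)}$ change by at most $2^j$ between neighbors, and so do all scores at level $j$. Privacy follows by composition, since $\sum_j3/(6\cdot2^j)\le1$.

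For (a), Proposition~\ref{prop:frequent} gives $j\le D$ with $\mult(\x^{(j)})\ge n\gamma_D(\x)/(9D)$. For large $C_0$, the hypothesis gives $D\le J$ and makes this multiplicity large enough for Proposition~\ref{prop:descend}.

For (b), let $p=\gamma/2^{D+1}$. For every choice of centers, some interval of $P$-mass at least $p$ is mapped into one window by $\varphi_D$. Write $x_i=Q_P(U_i)$ with $U_i$ uniform, and cut $(0,1)$ into $\lceil2/p\rceil$ equal pieces. By a Chernoff bound, every piece receives at least $pn/6$ of the $U_i$, except with probability $(3/p)e^{-pn/24}\le\beta/2$. The preimage under $Q_P$ of an interval of mass at least $p$ contains the interior of a piece. Hence $\gamma_D(\x)\ge p/6$, and for large $C_1$ we may apply (a) with $\beta/2$.
\end{proof}

\subsection{Concentration Produces a Frequent Value}

\begin{prop}\label{prop:frequent}
If $\mult(\Lambda^j\x)\le m$ for all $0\le j\le D$, then $|\x|\,\gamma_D(\x)\le9Dm$.
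\end{prop}

The reason is that a dataset with no frequent scale is arranged around a single center.

\begin{lem}\label{lem:center}
Suppose $\mult(\x)\le m$ and $\mult(\Lambda\x)\le m$. There is $c\in\R$ such that all but at most $3m$ points $x$ of $\x$ can be matched injectively to points $t$ of $\Lambda\x$ with $t-2\le\ln|x-c|\le t+1$. If $\x$ consists of integers, the matched pairs also satisfy $|\ln(1+|x-c|)-t|\le2$.
\end{lem}

\begin{proof}
We may assume $|\x|>3m$. Write $N=N_\x$, and for each integer $t$ let $I_t$ be an interval attaining $N(t)$. Let $t_0$ be the least integer with $N(t_0)>2m$. Then $N(t_0)\le3m$.

We claim that $I_t$ meets $I_{t+1}$ for all $t\ge t_0$. This holds for large $t$, when both contain all the data. If the claim is false, let $t\ge t_0$ be the largest exception, and let $u>t$ be least such that $I_u$ meets $I_t$. Then $u\ge t+2$, and $I_{u-1}$ meets $I_u$ but not $I_t$. The union of these three intervals is an interval of length at most $e^t+e^{u-1}+e^u\le e^{u+1}$. Thus
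\[
N(u+1)\ge N(u-1)+N(t)>N(u-1)+2m,
\]
which contradicts $\mult(\Lambda\x)\le m$.

Choose $c\in I_{t_0}$. By the claim, for $t\ge t_0$ all of $I_t$ lies within distance $\sum_{u\le t}e^u\le e^{t+1}$ of $c$. Let $r_1\le r_2\le\cdots$ be the distances of the data points from $c$. For each $i>N(t_0)$, match the $i$th point to the least integer $t$ with $N(t)\ge i$. Each $t$ is used at most $N(t)-N(t-1)$ times. Since $N(t)\ge i$, we have $r_i\le e^{t+1}$. Since $N(t-1)<i$, we have $2r_i>e^{t-1}$. This proves the first statement.

If the data are integers, at most $2m$ of them lie at distance less than $1$ from $c$. So matched points have $r_i\ge1$, and $0\le\ln(1+r_i)-\ln r_i\le1$.
\end{proof}

\begin{proof}[Proof (Proposition~\ref{prop:frequent})]
Let $c_j$ be the center that Lemma~\ref{lem:center} gives for $\Lambda^{j-1}\x$, and compose the $D$ matchings. The maps $v\mapsto\ln(1+|v-c_j|)$ are $1$-Lipschitz. So all but $3Dm$ points $x$ are matched injectively to points of $\Lambda^D\x$ within distance $2D$ of $\varphi_D(x)$. At most $4D+2$ integers lie within distance $2D$ of a window. Each window therefore receives at most $3Dm+(4D+2)m\le9Dm$ points.
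\end{proof}

\subsection{Finding an Interior Point, Given a Frequent Value}

\begin{prop}\label{prop:descend}
Let $1\le D\le J$. There is $\lambda=2^{O(D)}\eps^{-1}\ln\frac{2n}{\beta\delta}$ such that, if $\mult(\x^{(j)})>3\cdot4^D\lambda$ for some $j\le D$, then Algorithm~1 returns an interior point of $\x$ with probability at least $1-\beta$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:select} and a union bound, there is such a $\lambda$ for which, with probability at least $1-\beta$, all selections at levels $0,\dots,D$ are within $\lambda$ of optimal. Assume this, and let $h_j=\dep_{\x^{(j)}}(y_j)$. We claim that for $j\le D$,
\begin{equation}\label{eq:rec}
h_j\ge\max\{\mult(\x^{(j)}),\,h_{j+1}/4\}-2\lambda.
\end{equation}
The first bound follows from Steps 1 and 3, because the depth of a point is at least its multiplicity.

For the second, let $h=h_{j+1}>8\lambda$, let $t=y_{j+1}$, and write $N=N_{\x^{(j)}}$. At least $h$ scales are at most $t$, so $N(t)\ge h$. At least $h$ scales are at least $t$, so $N(t-1)\le|\x^{(j)}|-h$. An interval of length $e^t$ meets at most four bins of width $e^{t-1}$, so the selected bin holds at least $h/4-\lambda$ points. It also misses at least $h$ points, and at least $h/2$ of them lie on one side of it. The endpoint on that side has depth at least $h/4-\lambda$, which gives \eqref{eq:rec}.

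Iterating \eqref{eq:rec} yields $h_0\ge4^{-j}\mult(\x^{(j)})-\frac83\lambda>0$.
\end{proof}

\section{The Dichotomy}

In this section we show that, for scale-free algebraic assumptions, the case $D=2$ of Theorem~\ref{thm:alg} covers everything that is possible.

\begin{thm}\label{thm:dichotomy}
Let $\F$ be a nonempty scale-free algebraic family, or a nonempty quantile assumption $\F_A$ with $A$ scale-free and semialgebraic. Let $\gamma=\gamma_2(\F)$.
\begin{enumerate}
\item[(a)] If $\gamma>0$, then for every $P\in\F^{\gamma/16}$, Algorithm~1 finds an interior point with probability at least $1-\beta$ from $O\big(\frac1{\eps\gamma}\ln\frac2{\eps\gamma\beta\delta}\big)$ samples.
\item[(b)] If $\gamma=0$, then $\F^\eta$ is pathological for every $\eta>0$.
\item[(c)] The family $\F_A$ is itself pathological if and only if $\gamma_2(\F_A)=0$. This is decidable from a description of $A$ with rational coefficients.
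\end{enumerate}
\end{thm}

The proof passes through a combinatorial obstruction. With both centers at $0$, the map $\varphi_2(x)=\ln(1+|\ln|x||)$ has four monotone inverse branches,
\[
\psi_{\sigma,\tau}(z)=\sigma\exp\big(\tau(e^z-1)\big),\qquad z\ge0,\quad\sigma,\tau\in\{\pm1\}.
\]
Fix a scale-free semialgebraic $A\subseteq\R^{k-1}$. A \df{pattern} consists of a permutation $\pi$ of $[k]$ and signs $\sigma_l,\tau_l$ for $l\in[k]$. A sequence $z_1,\dots,z_{2k}\ge0$ \df{fits} the pattern if there is $q\in A$ such that, for every $l$, cell $\pi(l)$ of $q$ contains both $\psi_{\sigma_l,\tau_l}(z_{2l-1})$ and $\psi_{\sigma_l,\tau_l}(z_{2l})$.

In the variables $y_i=\exp(e^{z_i}-1)$, these points have the form $\pm y_i^{\pm1}$. So fitting a pattern is a semialgebraic condition on $(y_1,\dots,y_{2k})$. Fix an integer $K\ge3$ for which Lemma~\ref{lem:growing} applies to each of the finitely many patterns, and put $G=1+\ln K$. Call a sequence \df{spaced} if $z_1\ge G$ and $z_{i+1}\ge z_i+G$ for all $i$. For a spaced sequence, $(y_i)$ is $K$-growing. Therefore \emph{if one spaced sequence fits a pattern, then every spaced sequence does.} We call such a pattern \df{free}.

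\begin{proof}[Proof (Theorem~\ref{thm:dichotomy})]
Part (a) follows from \eqref{eq:lip} and Theorem~\ref{thm:alg}(b).

For (c), if $A$ has a free pattern, then $\F_A$ is pathological by Proposition~\ref{prop:hard}. Otherwise $\gamma_2(\F_A)\ge1/(40k^2G)$ by Proposition~\ref{prop:free}. By (a), applied with small $\delta$, a family with $\gamma_2>0$ is not pathological. So having a free pattern, being pathological, and $\gamma_2(\F_A)=0$ are equivalent. To decide them, eliminate the quantifier over $q$ for each pattern, compute $K$, and test one $K$-growing sequence of integers.

For (b), by (c) we need only treat algebraic $\F$. For any $k$, the set $A=A_k(\F)$ is scale-free and semialgebraic. Two distributions with a common $k$-quantile vector are within Kolmogorov distance $1/k$, so $\F\subseteq\F_A\subseteq\F^{1/k}$. The first inclusion gives $\gamma_2(\F_A)=0$. By (c) and the second inclusion, $\F^{1/k}$ is pathological.
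\end{proof}

\subsection{Finding a Free Pattern}

\begin{prop}\label{prop:free}
If some $P\in\F_A$ has $\gamma_2(P)<\gamma_0:=1/(40k^2G)$, then $A$ has a free pattern.
\end{prop}

\begin{proof}
Choose centers for which every window has mass less than $\gamma_0$. Since $A$ is scale-free, we may replace $X$ by $(X-c_1)e^{-c_2}$ and assume that both centers are $0$. Let $q\in A$ be a quantile vector of $P$.

Every atom of $P$ has mass less than $\gamma_0$. So each cell, with the point $0$ removed, has mass at least $1/k-3\gamma_0\ge1/(2k)$. The four branches cover $\R\setminus\{0\}$. For each cell $i$, we can therefore choose a branch $\psi$ such that the interval $J_i=\{z\ge0:\psi(z)\text{ lies in cell }i\}$ contains $\varphi_2(X)$ with probability at least $1/(8k)$. An interval of length $\ell$ is covered by at most $\ell+1$ windows, so $J_i$ has length at least
\[
\frac1{8k\gamma_0}-1=5kG-1>(2k+1)G.
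\]
Thus $J_i$ contains at least $k$ of the blocks $[2mG,(2m+1)G]$, $m=1,2,\dots$. Greedily choose a different block for each cell. In increasing order, the endpoints of the chosen blocks form a spaced sequence. It fits the pattern that records the cell and branch of each block.
\end{proof}

\subsection{A Free Pattern Rules Out Privacy}

\begin{prop}\label{prop:hard}
Suppose $A$ has a free pattern. For all $n,\eps$ and $\zeta>0$ there is $R<\infty$ with the following property. For every $(\eps,\delta)$-differentially private $M$ on $n$ samples, there is $P\in\F_A$, supported in $[-R,R]$, for which $M$ returns an interior point of $P$ with probability at most $n\delta+4\zeta$.
\end{prop}

We need the fact that a random shift cannot be estimated more finely than the smallest noise added to it. The proof is in the appendix.

\begin{lem}\label{lem:resolution}
Let $\theta$ be uniform on $[0,L]$ and let $W_1,\dots,W_n$ be uniform on $[1,2]$, all independent. Let $a_1,\dots,a_n$ be nonzero constants. Every randomized function $\hat\theta$ of $(\theta+a_iW_i)_{i\le n}$ satisfies
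\[
\Pr[|\hat\theta-\theta|\le\rho]\le2\rho\Big(\frac1L+\sum_i\frac1{|a_i|}\Big).
\]
\end{lem}

\begin{proof}[Proof (Proposition~\ref{prop:hard})]
Let $\sigma_l,\tau_l$ be the signs of a free pattern. Choose an integer $T$, an even integer $S\ge2$, and reals $\xi>0$ and $g\ge2G+2$, such that each of
\[
n^2/T,\qquad 2ne^\eps/S,\qquad(3n+1)\xi,\qquad4(n+1)e^{-g}
\]
is at most $\zeta$. Let $r=S(kT+1)$. Let $N$ be large enough for the use of Ramsey's theorem below, which depends only on $n,k,\xi,r$. Put $L=e^{gN}$, and call the numbers $g,2g,\dots,Ng$ \emph{levels}.

\paragraph{An algorithm on levels.} We define an algorithm $B$ whose $n$ input records are pairs $(l_i,u_i)$, where $l_i\in[k]$ is a label and $u_i$ is a level. It independently draws $b$ uniformly from $[0,L]$, $c$ uniformly from $[0,e^L]$, and all $U_i,V_i$ uniformly from $[1,2]$. It sets
\begin{equation}\label{eq:record}
x_i=c+\sigma_{l_i}V_i\exp\big(b+\tau_{l_i}U_ie^{u_i}\big),
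\end{equation}
computes $y=M(\x)$ and $t=\ln|y-c|-b$, and outputs $\ln|t|\in[-\infty,\infty]$. If $y=\bot$, it outputs $\infty$. For fixed $b,c,U,V$, changing one record changes one $x_i$. So $B$ is $(\eps,\delta)$-differentially private.

Color each set of $n+1$ levels by the list of values $\lfloor\Pr[B((l_i,u_i)_i)\le w]/\xi\rfloor$, over all label vectors and all bijective assignments of the set to $u_1,\dots,u_n,w$. By Ramsey's theorem there are levels $z_0<\dots<z_r$ all of whose $(n+1)$-subsets have the same color. Thus, for distinct $u_1,\dots,u_n,w$ among these levels, the labels and the relative order determine $\Pr[B\le w]$ to within $\xi$.

\paragraph{The output of $B$ rarely lies in $(z_0,z_r]$.} Fix any labels, and let $u_i=z_{Sp_i}$ for distinct $p_1,\dots,p_n\in[kT]$. The interval $(z_0,z_r]$ splits into the $n$ intervals $(z_{Sp_i-1},z_{Sp_i+1}]$ and $n+1$ gaps. The two endpoints of a gap have the same position relative to all the $u_i$. So $B$ lands in each gap with probability at most $\xi$.

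Let $a$ be the probability that $B$ lands in $(z_{Sp_i-1},z_{Sp_i+1}]$. The intervals
\[
E_j=(z_{Sp_i+2j-1},\,z_{Sp_i+2j+1}],\qquad0\le j<S/2,
\]
are disjoint, so $B$ lands in some $E_j$ with probability at most $2/S$. Move $u_i$ to $z_{Sp_i+2j}$. The new input and the endpoints of $E_j$ have the same relative order as the old input and the endpoints of $E_0$. So $B$ now lands in $E_j$ with probability at least $a-2\xi$. Privacy gives $a-2\xi\le2e^\eps/S+\delta$. Summing over the intervals and gaps,
\begin{equation}\label{eq:rare}
\Pr[z_0<B\le z_r]\le n\delta+2ne^\eps/S+(3n+1)\xi\le n\delta+2\zeta.
\end{equation}

\paragraph{The hard distributions.} For fixed $b,c$, define $P_{b,c}$ as follows. Draw $p$ uniformly from $[kT]$, take the label $l=\lceil p/T\rceil$ and the level $u=z_{Sp}$, and generate a point by \eqref{eq:record}. For $b\le L$ and $c\le e^L$, the supports are bounded in terms of $L$ alone, which gives $R$.

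We check that $P_{b,c}\in\F_A$. Since $A$ is scale-free, it suffices to take $b=c=0$. For a point $x$ with label $l$ and level $u$, the number $\ln|x|$ has sign $\tau_l$ and absolute value in $[e^u-1,2e^u+1]$. So $x\in\psi_{\sigma_l,\tau_l}([u,u+2])$. Let $u_l^-$ and $u_l^+$ be the smallest and largest levels used with label $l$. Because $g\ge2G+2$, the sequence
\[
u_1^-,\ u_1^++G+2,\ \dots,\ u_k^-,\ u_k^++G+2
\]
is spaced, and so it fits the free pattern. Hence there is $q\in A$ whose cell $\pi(l)$ contains every point with label $l$, for each $l$. Every cell of $q$ has mass exactly $1/k$, so $q$ is a quantile vector of $P_{0,0}$.

\paragraph{Success forces the rare event.} Draw $b,c$ as $B$ does, and let $\x\gets P_{b,c}^n$. This is the same experiment as running $B$ on random records. The $p_i$ are distinct except with probability $\zeta$. So \eqref{eq:rare} gives
\[
\Pr\big[e^{z_0}<|t|\le e^{z_r}\big]\le n\delta+3\zeta.
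\]
All levels in use lie in $[z_0+g,\,z_r-g]$, and $g\ge4$. We consider the three remaining possibilities for $t$.

\begin{itemize}
\item $t>e^{z_r}$. The support of $P_{b,c}$ lies within $2\exp(b+2e^{z_r-g})\le\exp(b+e^{z_r})$ of $c$. So $y$ is not an interior point.

\item $t<-e^{z_r}$. Then $y$ estimates $c$ to within $\rho=\exp(b-e^{z_r})$. Condition on the records, $b$ and $U$. We have $x_i=c+a_iV_i$ with $|a_i|\ge\exp(b-e^{z_r}/2)$, and $c$ is uniform on an interval of length $e^L\ge e^b$. By Lemma~\ref{lem:resolution}, this case has probability at most $2(n+1)\exp(-e^{z_r}/2)\le2(n+1)e^{-g}$.

\item $|t|\le e^{z_0}$. Then $\ln|y-c|$ estimates $b$ to within $\rho=e^{z_0}$. Condition on the records, $c$ and $V$. The dataset is a function of the numbers $b+\tau_{l_i}e^{u_i}U_i$, and both $L$ and all $e^{u_i}$ are at least $e^g\rho$. By Lemma~\ref{lem:resolution}, this case has probability at most $2(n+1)e^{-g}$.
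\end{itemize}

Averaged over $b$ and $c$, the success probability of $M$ is therefore at most $n\delta+4\zeta$. Some $P_{b,c}$ is at most the average.
\end{proof}

\section{Closed-Form Models}\label{sec:closed}

A \df{formula} is an expression in $x$ and finitely many real parameters, built from $+,-,\times,\div,\exp$ and $\ln$. A \df{closed-form model} is specified by a finite list of formulas and an integer $r$. It contains every distribution whose density vanishes outside at most $r$ disjoint open intervals and, on each of them, is a positive multiple of a listed formula. The intervals, multiples and parameters are arbitrary and may differ between intervals, as long as each formula is defined throughout its interval.

\begin{thm}\label{thm:closed}
If each formula of a closed-form model $\F$ has at most $s$ occurrences of $\exp$ and $\ln$ in total, then $\gamma_{s+2}(\F)>0$.
\end{thm}

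The proof is by contradiction and does not give an explicit constant. It uses Wilkie's theorem that the real field with exponentiation is o-minimal~\cite{Wil96}. We need the following consequence~\cite{vdD98}: a subset of $\R$ defined by a fixed first-order formula in $+,\times,<,\exp$ is a union of a bounded number of intervals, with a bound independent of the parameters.

\begin{proof}
Let $D=s+2$, and suppose that $\gamma_D(\F)=0$. We work with a sequence of distributions in $\F$ and suppress its index. All limits are in probability along this sequence. Call a sequence of functions \emph{diffuse} if the largest probability that it assigns to a window tends to $0$. We choose the distributions and centers so that $\varphi_D$ is diffuse. Then $\varphi_1,\dots,\varphi_D$ are all diffuse, since each is a $1$-Lipschitz function of the one before.

Condition on the heaviest of the $r$ intervals and pass to a subsequence. We may then assume that the density $f$ is given by one formula on one interval. It is analytic there, with finitely many zeros. The value $u$ of the CDF at $X$ is uniform on $(0,1)$. A prime denotes the derivative with respect to $u$, so $h'=f^{-1}\,dh/dx$.

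\paragraph{Three facts about derivatives.} Every function $h$ below is defined, as a function of $x$, by a fixed first-order formula with parameters, and is smooth outside $O(1)$ points. So inequalities in $h$ and $h'$ define sets that consist of $O(1)$ intervals on which $h$ is smooth, up to finitely many points. This has the following consequences.

\begin{enumerate}
\item[(i)] \emph{If $h\to0$, then $h'\to0$.} Each interval on which $|h|\le\eta$ and $|h'|\ge\sqrt\eta$ has probability at most $2\sqrt\eta$. So $\Pr[|h'|\ge\sqrt\eta]\le\Pr[|h|>\eta]+O(\sqrt\eta)$.

\item[(ii)] \emph{If $|h|\to\infty$, then $h'/h^2\to0$.} Apply (i) to $1/h$.

\item[(iii)] \emph{$h$ is diffuse if and only if $|h'|\to\infty$.} If $\Pr[|h'|\le a]\ge p$, then $|h'|\le a$ on an interval of probability $\Omega(p)$. So $h$ stays in one window with probability at least $\min(\Omega(p),1/a)$. Conversely, $\Pr[h\in W,\ |h'|\ge a]=O(1/a)$ for every window $W$.
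\end{enumerate}

\paragraph{Iterated logarithmic derivatives.} Put $\varphi_0(x)=x$, $g_0=1/f$, and $g_j=g_{j-1}'/g_{j-1}$. We claim that $g_j/\varphi_j'\to1$ for $0\le j\le D$. In particular, each $g_j$ is eventually a nonzero meromorphic function of $x$, so the next one is defined.

For $j=0$ the two functions are equal. For $j\ge1$, the definition of $\varphi_j$ gives $|\varphi_{j-1}'|=e^{\varphi_j}|\varphi_j'|$. By induction,
\[
\ln|g_{j-1}|=h+\varphi_j+\ln|\varphi_j'|,\qquad\text{where }h=\ln|g_{j-1}/\varphi_{j-1}'|\to0.
\]
Differentiating and dividing by $\varphi_j'$ gives
\[
\frac{g_j}{\varphi_j'}=\frac{h'}{\varphi_j'}+1+\frac{\varphi_j''}{(\varphi_j')^2}.
\]
Here $|\varphi_j'|\to\infty$ by (iii), so (i) and (ii) prove the claim.

It follows that $|g_j|\to\infty$ for $1\le j\le D$. By (ii), $g_{j+1}/g_j=g_j'/g_j^2\to0$ for $1\le j<D$. For a fixed nonzero integer vector $(k_0,\dots,k_{D-1})$, the derivative of $\sum_jk_j\ln|g_j|$ is $\sum_jk_jg_{j+1}$. This sum is dominated by its first nonzero term. By (iii),
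\begin{equation}\label{eq:diffuse}
\ln\big|g_0^{k_0}\cdots g_{D-1}^{k_{D-1}}\big|\ \text{ is diffuse.}
\end{equation}

\paragraph{A polynomial relation.} Let $v_1(x),\dots,v_s(x)$ be the values of the $\exp$ and $\ln$ subexpressions of $f$, padded with constants if there are fewer than $s$. The function $f$ and each $dv_i/dx$ are rational functions of $x,v_1,\dots,v_s$ of bounded degree. Hence $g_j=a_j/a$ for $j<D$, where $a_j$ and $a$ are polynomials in these $s+1$ variables, and $a$ does not vanish identically as a function of $x$. Their coefficients vary along the sequence, but their degrees are at most a constant $d_0$.

Consider the linear map $\Pi\mapsto a^d\,\Pi(a_0/a,\dots,a_{D-1}/a)$ on polynomials $\Pi$ of degree at most $d$. Its domain has dimension $\binom{d+s+2}{s+2}$, and its range has dimension at most $\binom{dd_0+s+1}{s+1}$. For a large constant $d$, it has a nonzero kernel. So $\Pi(g_0,\dots,g_{D-1})=0$ almost surely, for some nonzero $\Pi$ of degree at most $d$.

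Let $m=O(1)$ be the number of terms of $\Pi$. Almost surely these terms are nonzero and sum to zero, so the two largest are within a factor $m$ in absolute value. The logarithm of the absolute ratio of their monomials is then within $\ln m$ of a number determined by their coefficients. There are $O(1)$ pairs of monomials of degree at most $d$. By \eqref{eq:diffuse}, the probability of this event tends to $0$ for each pair, which is a contradiction.
\end{proof}

\paragraph{The limits of Theorem~\ref{thm:dichotomy}.} Let $U$ be uniform on $[0,1]$, and let $a\in\R$, $b>0$ and $\lambda>1$ vary.

The family $a+b\lambda^U$ is scale-free. It is algebraic, because its quantile vectors are the vectors $(a+b\kappa^i)_i$ with $\kappa>1$. Its densities are multiples of $1/(x-a)$, so $\gamma_2>0$ by Theorem~\ref{thm:closed}. Taking $c_1=a$ and $\lambda\to\infty$ shows that $\gamma_1=0$. Thus the criterion needs the second logarithm, and by Lemma~\ref{lem:bnv}, bounded normalized variance is not necessary.

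The family $a+b\exp(\lambda^U)$ is scale-free and has $\gamma_2=0$, as the centers $a$ and $\ln b$ show. Its density has one logarithm, so $\gamma_3>0$, and Algorithm~1 succeeds on a neighborhood of it. Thus algebraicity cannot be dropped from the criterion.

Finally, with a uniformly random sign, $\pm\exp(\lambda^U)$ is symmetric and has $\gamma_2\to0$ as $\lambda\to\infty$. So any scale-free algebraic assumption that these distributions satisfy, such as bounded skewness, falls under Theorem~\ref{thm:dichotomy}(b). They also satisfy the assumption ``$0$ is a median,'' which makes the problem trivial. Thus scale-freeness cannot be dropped either.

\section{Medians}

For $\alpha\in(0,\frac12)$, the \df{middle slice} $P_\alpha$ is the law of $Q_P(U)$, where $U$ is uniform on $(\frac12-\alpha,\frac12+\alpha)$. Following~\cite{ASSU23}, we place the assumption on $P_\alpha$ and trim the sample to lie slightly inside it. Our algorithm deletes the $r=\lceil(\frac12-\alpha+\eta)n\rceil$ smallest and $r$ largest points, for a parameter $\eta>0$, and runs Algorithm~1 on the rest. Trimming maps neighbors to neighboring multisets, so this is $(\eps,\delta)$-differentially private.

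\begin{thm}\label{thm:median}
\begin{enumerate}
\item[(a)] Suppose $\gamma_D(P_\alpha)\ge\gamma>0$, and let $\eta=\alpha\gamma/(12\cdot2^D)$. The trimmed algorithm returns an $\alpha$-approximate median with probability at least $1-\beta$ whenever
\[
n\ge C_2^D\Big(\frac{1}{\eps\alpha\gamma}\ln\frac2{\eps\alpha\gamma\beta\delta}+\frac1{\alpha^2\gamma^2}\ln\frac2\beta\Big),
\]
where $C_2$ is an absolute constant.
\item[(b)] Let $\F$ be as in Theorem~\ref{thm:dichotomy}, with $\gamma_2(\F)=0$, and let $\eta'>0$. On $\{P:P_\alpha\in\F^{\eta'}\}$, every $(\eps,\delta)$-differentially private algorithm finds an $\alpha$-approximate median with worst-case probability at most $n\delta$. For $\F=\F_A$, this holds with $\eta'=0$.
\item[(c)] Let $\F$ be a closed-form model, and let $\eta=\alpha/2$. For every $P\in\F$, the trimmed algorithm returns an $\alpha$-approximate median with probability at least $1-\beta$ from
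\[
O_\F\Big(\frac1{\eps\alpha}\ln\frac2{\eps\alpha\beta\delta}+\frac1{\alpha^2}\ln\frac2\beta\Big)
\]
samples.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical CDF is within $\eta/2$ of the CDF $F$ of $P$, except with probability $2e^{-n\eta^2/2}\le\beta/2$. Assume this. An interior point of the trimmed dataset $\x'$ has depth greater than $r$ in $\x$, so it is an $\alpha$-approximate median.

The number of points of $\x'$ that are at most $y$ equals $\#\{i:x_i\le y\}-r$, clipped to $[0,n-2r]$. The CDF of $P_\alpha$ at $y$, multiplied by $2\alpha n$, equals $nF(y)-(\frac12-\alpha)n$, clipped to $[0,2\alpha n]$. Since $\eta n\ge2$, these two quantities differ by at most $3\eta n$, and $0\le2\alpha n-|\x'|\le3\eta n$. So $\x'$ is within Kolmogorov distance $3\eta/\alpha$ of $P_\alpha$. By \eqref{eq:lip}, $\gamma_D(\x')\ge\gamma/2$. As $|\x'|\ge\alpha n$, Theorem~\ref{thm:alg}(a) applies with $\beta/2$.

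(b) By the proof of Theorem~\ref{thm:dichotomy}, $\F^{\eta'}$ contains a family $\F_A$ with a free pattern. Fix $\zeta>0$ and take $R$ from Proposition~\ref{prop:hard}. For $P$ supported in $[-R,R]$, let $P^+$ put mass $\frac12-\alpha$ on each of $\pm(R+1)$ and distribute the remaining mass according to $P$. Its middle slice is $P$, and each of its $\alpha$-approximate medians is an interior point of $P$. We can turn each sample from $P$ into a sample from $P^+$ independently, which preserves privacy. Apply Proposition~\ref{prop:hard} to the resulting algorithm, and let $\zeta\to0$.

(c) Let $D=s+2$ and $\gamma=\gamma_D(\F)$, which is positive by Theorem~\ref{thm:closed}. Choose $\alpha'\in[\alpha/2,\alpha]$ with $\alpha'-\alpha'\gamma/(12\cdot2^D)=\alpha/2$. The algorithm trims exactly as the algorithm of (a) does for $\alpha'$. A closed-form model is closed under conditioning on an interval, so $P_{\alpha'}\in\F$. Part (a) gives an $\alpha'$-approximate median, which is also an $\alpha$-approximate median.
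\end{proof}

\appendix
\section{Appendix}

\subsection{Private selection}

\begin{proof}[Proof (Lemma~\ref{lem:select})]
Give each outcome of positive score the weight $w_\x(y)=\exp(\eps s(\x,y)/(2\Delta))$, give $\bot$ the weight $6V/\delta$, and sample in proportion to weight. Let $\x,\x'$ be neighbors, with total weights $Z,Z'$. An outcome with positive score on $\x$ and zero score on $\x'$ has $w_\x(y)\le e^{\eps/2}\le2$. So for every event $E$,
\[
w_\x(E)\le e^{\eps/2}w_{\x'}(E)+2V,
\]
and the same holds with $\x$ and $\x'$ exchanged. Since $2V\le\delta Z/3$, we get $Z'\le(e^{\eps/2}+\delta/3)Z$. Hence
\[
\frac{w_\x(E)}Z\le e^{\eps/2}\Big(e^{\eps/2}+\frac\delta3\Big)\frac{w_{\x'}(E)}{Z'}+\frac\delta3\le e^\eps\,\frac{w_{\x'}(E)}{Z'}+\delta.
\]
Let $h$ be the maximum score and let $\lambda=\frac{2\Delta}\eps\ln\frac{7V}{\beta\delta}$. If $h\le\lambda$, accuracy is trivial. Otherwise $\bot$ and the outcomes with score below $h-\lambda$ have total weight at most $(7V/\delta)e^{\eps(h-\lambda)/(2\Delta)}=\beta e^{\eps h/(2\Delta)}\le\beta Z$.
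\end{proof}

\subsection{Bounded normalized variance}

\begin{proof}[Proof (Lemma~\ref{lem:bnv})]
We take $C\ge1$. A point mass has $\gamma_1=1$, so assume $P$ is not one. Fix a center $c$, let $Y=|X-c|$, and rescale so that $\E Y=1$. Then $|\mu-c|\le1$ and $\E|X-\mu|\le2$. So $\E Y^2\le4C+1\le5C$. Suppose that every window contains $\ln Y$ with probability at most $\gamma$. Splitting $(0,10C]$ into intervals whose endpoints have ratio $e$, we obtain
\[
1=\E Y\le\gamma\sum_{j\ge0}10Ce^{-j}+\frac{\E Y^2}{10C}\le20C\gamma+\frac12.
\]
Hence $\gamma\ge1/(40C)$.
\end{proof}

\subsection{Estimating a random shift}

\begin{proof}[Proof (Lemma~\ref{lem:resolution})]
Given $\theta$, the observation is uniform on a box of volume $v=\prod_i|a_i|$. So the joint density of $\theta$ and the observation is at most $1/(Lv)$. As $\theta$ runs over $[0,L]$, the box moves in the direction $(1,\dots,1)$. It sweeps out a set of volume at most $v+\sum_iLv/|a_i|$, with one term for each leading face. For each observation in this set and each choice of the estimator's coins, the values of $\theta$ within $\rho$ of $\hat\theta$ have measure at most $2\rho$. Multiplying these three bounds proves the lemma.
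\end{proof}

\end{document}
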